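# Langevin Burn-In as Reverse Water-Filling: Matching Variational Inference on Log-Concave Targets from a Typical Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffman & Ma (2020) argued that Langevin dynamics (LD) is about as accurate as black-box variational inference (BBVI) even when it is stopped long before it has mixed. We prove a version of this claim for log-concave targets, in continuous time and with no dependence on conditioning. Suppose that all chains start at one point drawn from the target. We show that their expected KL error follows the reverse water-filling function of the target's covariance spectrum at every time, up to an additive $\epsilon$ and a factor $O(\log(d/\epsilon))$ in time. This factor is optimal. It uses the recently announced proof of the KLS conjecture, and is polylogarithmic without it. Gaussian BBVI with a full or diagonal linear scale and a small initial covariance cannot beat the same curve from any location, so LD matches it at every time budget. For symmetric targets started at their center, we show that the two algorithms track each other, up to polylogarithmic factors in time, until BBVI's error is comparable to its asymptotic bias. For arbitrary starts the claim is false: BBVI can be faster by a factor nearly linear in $d$, but only if the means of the two algorithms separate.

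## 1. Introduction

A practitioner with many processors and little time can either fit a variational approximation or run many short Markov chains. Hoffman & Ma (2020) observed that BBVI is a projection of the gradient flow that LD follows, and found that the transient biases of the two algorithms decay at similar speeds. They recommended short chains, even when the chains have not burned in. Their evidence consisted of this geometric picture, rate calculations, and experiments.

Later work made the picture exact (Lambert et al., 2022; Yi & Liu, 2023) and developed complexity bounds for Gaussian VI (Domke et al., 2023; Kim et al., 2026; Park et al., 2026). These bounds concern the worst target with a given condition number, so they do not say which algorithm is ahead on a particular posterior.

Mixing theory does not say either. The Kannan–Lovász–Simonovits (KLS) conjecture identifies the relaxation time of LD with the largest variance of the target (Klartag, 2023; Bizeul et al., 2026). Subgaussian log-concave targets also satisfy a dimension-free log-Sobolev inequality (OpenAI, 2026). The decay that these results guarantee takes place on the slowest time scale of the target, and a short chain never reaches that scale. Bounds from convexity apply earlier but decay only polynomially (Durmus et al., 2019; Liang et al., 2025). Analyses that resolve the whole spectrum are available for Gaussian targets (e.g., Perbost et al., 2026).

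This leaves the following question: *on a given posterior, how accurate is a Langevin chain that has not mixed, and can BBVI do better in the same time?* We study it for log-concave targets, for the continuous-time flows with exact gradients. Our results are:

- From a typical starting point, the whole KL curve of LD is determined by the covariance spectrum of the target, up to a logarithmic factor in time. After this slowdown, LD is on average at least as accurate as linear-scale Gaussian BBVI started with small covariance at the best possible location (Theorem 1).
- From the center of a symmetric target, both algorithms follow this curve up to polylogarithmic factors in time. BBVI does so until its error is comparable to its asymptotic bias (Theorem 2).
- From an arbitrary Gaussian start with small covariance, LD matches BBVI after a polylogarithmic slowdown, up to a term that depends only on the gap between their means (Theorem 3). This term cannot be removed (Proposition 2).

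The main tool is a decomposition of log-concave measures (Proposition 1). It splits the target into pieces that are narrow in *every* direction, at essentially the information cost that a Gaussian would require.

## 2. Langevin as Reverse Water-Filling

Let $p\propto e^{-V}$ be a probability density on $\mathbb R^d$. We assume throughout that $V$ is convex and smooth. We also assume that each derivative of $V$ grows at most exponentially, so that Gaussian averages exist. No bound on these derivatives enters our results. The letters $C,c>0$ denote universal constants.

We write $\rho_t$ for the law of the Langevin diffusion
$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt2\,dB_t,$$
and $\rho_t^\theta$ when it starts at the point $\theta$.

By BBVI we mean the gradient flow of $\mathrm{KL}(q\|p)$ in the parameters $(m,A)$ of $\theta=m+A\xi$, where $\xi\sim\mathcal N(0,I)$. Its iterates $q_t=\mathcal N(m_t,\Omega_t)$ satisfy
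$$\dot m_t=-\mathbb E_{q_t}\nabla V,\qquad \dot\Omega_t=2I-\bar H_t\Omega_t-\Omega_t\bar H_t. \tag{1}$$
For a full matrix $A$ we have $\bar H_t=\mathbb E_{q_t}\nabla^2V$. For a diagonal $A$ (mean-field BBVI), $\bar H_t$ is the diagonal of that matrix. Every result below covers both families. Point masses count as Gaussian starts.

Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $\mathrm{Cov}(p)$, and define
$$\Gamma(\tau)=\frac12\sum_{i=1}^d\log_+\frac{\sigma_i^2}{\tau},\qquad k(\tau)=\#\{i:\sigma_i^2>\tau\}.$$
The function $\Gamma$ is the reverse water-filling rate of Gaussian rate–distortion theory. We write $\Gamma_A$ for the same function of another covariance matrix $A$. For $a\ge0$,
$$\Gamma(\tau)+a\,k(\tau)\le\Gamma(e^{-2a}\tau). \tag{2}$$

We use two results from convex geometry.

- **Slicing** (Klartag & Lehec, 2025a). There is a universal $L\ge1$ such that every log-concave density $f$ on $\mathbb R^n$ satisfies $\sup f\le L^n(\det\mathrm{Cov}f)^{-1/2}$. We set $C_0=2\pi eL^2$.
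- **KLS.** Let $\Psi\ge1$ be the least number such that every log-concave $\nu$ in dimension at most $d$ satisfies the Poincaré inequality $\mathrm{Var}_\nu g\le\Psi\|\mathrm{Cov}\,\nu\|_{\rm op}\,\mathbb E_\nu|\nabla g|^2$. Klartag (2023) proved $\Psi\le C\log(2d)$, and the preprint of Bizeul et al. (2026) proves $\Psi\le C$. We keep $\Psi$ explicit so that either bound can be used.

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $\Lambda=C\Psi^4\log(2d/\epsilon)$. For every $t>0$ the following hold.*

*(a) Every distribution $q$ with $\mathrm{Cov}(q)\preceq tI$ satisfies $\mathrm{KL}(q\|p)\ge\Gamma(C_0t)$. In particular, from any Gaussian start with covariance at most $tI$,*
$$\mathrm{KL}(\rho_t\|p)\ge\Gamma(3C_0t),\qquad \mathrm{KL}(q_t\|p)\ge\Gamma(3C_0t).$$

*(b) From a point drawn from the target,*
$$\mathbb E_{\theta\sim p}\,\mathrm{KL}(\rho_t^\theta\|p)\le\Gamma(t/\Lambda)+\epsilon .$$

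*Consequently, for BBVI started at any location with covariance at most $tI$,*
$$\mathbb E_{\theta\sim p}\,\mathrm{KL}\big(\rho^\theta_{3C_0\Lambda t}\,\|\,p\big)\le\mathrm{KL}(q_t\|p)+\epsilon. \tag{3}$$

Part (a) is a short consequence of slicing. It expresses a speed limit: neither flow can gain variance faster than Brownian motion. The substance of the theorem is part (b), which says that LD attains this limit.

The logarithm in (b) is necessary. For $p=\mathcal N(0,I)$ the left side equals $-\frac d2\log(1-e^{-2t})$ while $\Gamma(1)=0$. This forces $\Lambda\ge\frac12\log(d/2\epsilon)$.

### 2.1. Splitting the Target

At time $t$, a chain should remember its position along directions whose variance is much larger than $t$, and forget everything else. The difficulty is that conditioning on the wide directions can create new wide directions, which vary from point to point. The next result removes all of them at a small extra cost.

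Call a density proportional to $p(x)\exp(\langle c,x\rangle-\frac12x^\top Qx)$, with $Q\succeq0$, a *tilt* of $p$ with matrix $Q$. We write $\mathsf I$ for mutual information.

**Proposition 1.** *Suppose that $V$ is strongly convex, with any positive modulus. Let $X\sim p$ and $\tau>0$. There is a random variable $Z$ such that the law $p_Z$ of $X$ given $Z$ is a tilt of $p$ with matrix $Q_Z$, and*
$$\mathrm{Cov}(p_Z)\preceq C\Psi\tau I\ \text{ almost surely},\qquad \mathsf I(X;Z)\le\Gamma(\tau)+5k(\tau),\qquad \mathbb E\,\mathrm{tr}\,Q_Z\le\frac{2k(\tau)}\tau .$$

The closest earlier results are the decompositions of Eldan (2020) and El Alaoui & Montanari (2022). They hold for general measures and control the covariance of the pieces on average. Proposition 1 controls the operator norm of almost every piece, which is what the KLS inequality needs. We then show that LD started within one piece forgets all but $O(k(\tau))$ further nats about its starting point.

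## 3. Implications

Theorem 1 describes an ensemble of chains launched from one shared point, as in the grouped chains of Margossian et al. (2021). The point may be a single posterior sample that we wish to turn into many. In a well-specified simulation, the data-generating parameter is such a sample. Inequality (3) allows BBVI to start at that point or at a better one.

The theorem is informative long before mixing. Suppose that $k\ge1$ directions have variance $\sigma^2\gg1$ and the others have variance at most one. Take $\epsilon=1$. For $\Lambda\le t\le\sigma^2$,
$$\mathbb E_{\theta\sim p}\,\mathrm{KL}(\rho_t^\theta\|p)=\frac k2\log\frac{\sigma^2}{t}+O(k\log\Lambda).$$
This holds however non-Gaussian the target is, and however the narrow directions depend on the wide ones. The spectral gap gives only a constant factor of decay over this range. The usual convexity bound, (5) below, carries an additional term that can be of order $d/t$.

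The theorem also limits what a change of parameterization can achieve. Inequality (3) holds with $q_t$ replaced by *any* distribution with covariance at most $3tI$. A variational method that beats it must therefore spread faster than diffusion, whatever its family. Natural gradients and the log-scale parameterization of Hoffman & Ma can do this, and they are not covered by (1).

## 4. Convergence of VI and MCMC from a Fixed Start

We now remove the average over starting points, at the cost of more logarithms. For $\epsilon,\delta\in(0,1]$, set
$$\Lambda'=C\Psi^4\delta^{-1}\log^6(2d/\epsilon).$$

### 4.1. Symmetric Targets

Let $\Delta$ be the infimum of $\mathrm{KL}(q\|p)$ over the variational family. This is the asymptotic bias of BBVI.

**Theorem 2.** *Suppose that $p$ is symmetric about a point and that both flows start at that point. Then for every $t>0$,*
$$\Gamma(3C_0t)\ \le\ \mathrm{KL}(\rho_t\|p)\ \le\ (1+\delta)\,\Gamma(t/\Lambda')+\epsilon,$$
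$$\max\{\Gamma(3C_0t),\Delta\}\ \le\ \mathrm{KL}(q_t\|p)\ \le\ (1+\delta)\big(\Gamma(t/\Lambda')+2\Delta\big)+\epsilon .$$

This is the KL analogue of the behavior that Hoffman & Ma reported. The two algorithms descend the same curve until BBVI levels off.

### 4.2. Arbitrary Starts

**Theorem 3.** *Suppose that both flows start from Gaussians with covariance at most $tI$. Let $T\ge\Lambda't$, and let $\beta$ be the largest distance between the means of $\rho_s$ and $q_s$ over $s\in[t,T]$. Then*
$$\mathrm{KL}(\rho_T\|p)\le(1+\delta)\,\mathrm{KL}(q_t\|p)+\frac{C\beta^2}{T}+\epsilon .$$

Thus any substantial advantage of BBVI must come from its location parameter.

## 5. An Example

Such an advantage can occur. Let $d=n+1$ and $\theta=(x,y)\in\mathbb R^n\times\mathbb R$. Consider
$$V(x,y)=\frac{|x|^2}2+\frac{y^2}{2T}+\sum_{i=1}^n\exp\!\Big(\lambda\big(x_i+y/\sqrt n-\lambda\big)\Big), \tag{4}$$
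where $\lambda=C\sqrt{\log n}$ with $C$ large. This is the posterior of a Poisson random-effects model with intercept $y$ when all counts are zero.

**Proposition 2.** *For all large $n$ and all $T\in[1,n]$, there is a common start $\mathcal N(\theta_0,I)$ for the target (4) such that*
$$\mathrm{KL}(q_t\|p)\le C\log n\ \text{ for all } t\ge\log n,\qquad \mathrm{KL}(\rho_T\|p)\ge\frac{c\,n}{T\log n}-1 .$$

Taking $T=n/\log^3n$ shows that BBVI can be faster by a factor $n/\log^4n$. The exact BBVI gradient responds to rare, very large likelihood terms that the chains almost never encounter. These terms push the intercept a distance of order $\sqrt{n/\log n}$, and we choose the start so that the push is helpful. The example is engineered, but it shows that Theorems 1(b) and 2 need a condition on the start and that Theorem 3 needs its mean term.

## 6. Discussion

For log-concave targets and typical starts, the covariance spectrum governs the whole burn-in of LD, up to a logarithmic factor in time. It also limits how fast linear-scale BBVI can converge. In this setting the recommendation of Hoffman & Ma is justified on each individual posterior.

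Our comparison is in continuous time. It does not account for step-size restrictions, gradient noise, or the variance of a finite ensemble. It also leaves momentum open. A natural guess is that suitably tuned Hamiltonian dynamics follow $\Gamma(t^2)$ up to logarithmic factors in time, but we have not proved this.

## References

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

Bobkov, S. and Madiman, M. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*, 2011.

Cordero-Erausquin, D. Transport inequalities for log-concave measures, quantitative forms and applications. *Canad. J. Math.*, 2017.

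Domke, J., Garrigos, G., and Gower, R. Provable convergence guarantees for black-box variational inference. In *NeurIPS*, 2023.

Durmus, A., Majewski, S., and Miasojedow, B. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*, 2019.

El Alaoui, A. and Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

Guan, Q. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

Helffer, B. and Sjöstrand, J. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 1994.

Hoffman, M. and Ma, Y.-A. Black-box variational inference as distilled Langevin dynamics. In *ICML*, 2020.

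Kadota, T., Zakai, M., and Ziv, J. Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inf. Theory*, 1971.

Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718, 2026.

Klartag, B. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *GAFA*, 2025a.

Klartag, B. and Lehec, J. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025b.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. Variational inference via Wasserstein gradient flows. In *NeurIPS*, 2022.

Liang, J., Mitra, S., and Wibisono, A. Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of Φ-mutual information. In *COLT*, 2025.

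Margossian, C. C., Hoffman, M. D., Sountsov, P., Riou-Durand, L., Vehtari, A., and Gelman, A. Nested $\hat R$: Assessing the convergence of Markov chain Monte Carlo when running many short chains. arXiv:2110.13017, 2021.

OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.

Park, J. R., Jang, U., and Chen, Y. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.

Perbost, A., Bach, F., and Marion, P. Diffusion removes Langevin's conditioning dependence: A sharp Gaussian analysis. arXiv:2610.12052, 2026.

Rogers, C. A. and Shephard, G. C. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 1958.

Yi, M. and Liu, S. Bridging the gap between variational inference and Wasserstein gradient flows. arXiv:2310.20090, 2023.

## A. Proofs for convergence from a typical start

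We first record some standard facts. Write $W$ for the Wasserstein-2 distance, $h$ for differential entropy, and $\gamma_r=\mathcal N(0,rI)$.

**Entropy.** A log-concave density $f$ on $\mathbb R^n$ satisfies $0\le h(f)+\log\sup f\le n$ (Bobkov & Madiman, 2011).

**Spread.** Call $X$ *$S$-subgaussian* if $\mathbb Ee^{\langle a,X-\mathbb EX\rangle}\le e^{S|a|^2/2}$ for all $a$. This implies $\mathrm{Cov}X\preceq SI$. By Hölder's inequality, $\sqrt S$ is subadditive under sums, for any coupling.

From a Gaussian start with covariance at most $\tau_0I$, both $\rho_t$ and $q_t$ are $(\tau_0+2t)$-subgaussian. For $q_t$, equation (1) and $\bar H_t\succeq0$ show that the top eigenvalue of $\Omega_t$ grows at rate at most 2. For $\rho_t$, the local log-Sobolev inequality makes $\rho_t^\theta$ $2t$-subgaussian, and its mean is a 1-Lipschitz function of $\theta$ (Bakry et al., 2014).

**Convexity.** The functional $\mathrm{KL}(\cdot\|p)$ is convex along Wasserstein geodesics. Along either flow $\nu_t$ it is nonincreasing, and the evolution variational inequality
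$$\tfrac12\tfrac{d}{dt}W^2(\nu_t,q)\le\mathrm{KL}(q\|p)-\mathrm{KL}(\nu_t\|p) \tag{EVI}$$
holds for almost every $t$. For LD, $q$ is any law with finite second moment (Ambrosio et al., 2008). For BBVI, $q$ is any member of the family. Indeed, the optimal displacement from $q_t$ to $q$ lies in the tangent space onto which the gradient is projected (see Lambert et al., 2022). Integrating gives
$$\mathrm{KL}(\nu_{t+s}\|p)\le\mathrm{KL}(q\|p)+\frac{W^2(\nu_t,q)}{2s}, \tag{5}$$
$$W^2(\nu_{t+s},q)\le W^2(\nu_t,q)+2s\,\mathrm{KL}(q\|p). \tag{6}$$

### A.1. Proofs for splitting the target

The first lemma shows that conditioning on $k$ coordinates creates only $O(k)$ nats of new width, however precisely those coordinates are observed. Its proof is a midpoint argument in the style of Rogers & Shephard (1958).

**Lemma 1.** *Let $(O,Y)$ have a log-concave density on $\mathbb R^k\times\mathbb R^d$, with $\mathrm{Cov}(Y)\preceq\tau I$. Then*
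$$\mathbb E\,\Gamma_{\mathrm{Cov}(Y|O)}(16C_0\tau)\le2k .$$

**Proof of Lemma 1** Let $f_1$ be the density of $O$, and fix $o$ in the interior of its support. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\mathrm{Cov}(Y|O=o)$ that exceed $16C_0\tau$. Let $E$ be the span of their eigenvectors. With $E$ now fixed, let $f$ be the log-concave density of $(O,P_EY)$, and put $g=\sup_yf(o,y)$.

For any $(o',y')$,
$$f\Big(\frac{o+o'}2,\frac{y+y'}2\Big)\ge\sqrt{f(o',y')f(o,y)}\ge\sqrt{f(o',y')/g}\;f(o,y).$$
Integrating over $y$ and maximizing over $(o',y')$ gives $2^m\sup f_1\ge\sqrt{\sup f/g}\;f_1(o)$. Moreover,
$$\sup f\ge e^{-h(O)-h(P_EY)}\ge e^{-k}(\sup f_1)(2\pi e\tau)^{-m/2}.$$
We combine these bounds and apply slicing to the conditional density $f(o,\cdot)/f_1(o)$:
$$L^m\prod_{j\le m}\lambda_j^{-1/2}\ge\frac g{f_1(o)}\ge4^{-m}(2\pi e\tau)^{-m/2}e^{-k}\frac{f_1(o)}{\sup f_1}.$$
Hence $\Gamma_{\mathrm{Cov}(Y|O=o)}(16C_0\tau)\le k+\log(\sup f_1/f_1(o))$, which also holds when $m=0$. The right side does not depend on $E$. Its mean is $k+h(O)+\log\sup f_1\le2k$. □

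**Proof of Proposition 1** Write $k=k(\tau)$. If $k=0$, take $Z$ constant. Otherwise we observe $X$ in two stages.

*First stage.* Let $\Pi$ project onto the top $k$ eigenvectors of $\mathrm{Cov}(p)$. Observe $O=\Pi X+\sqrt\tau\,G$, where $G$ is a standard Gaussian on that subspace. The posterior is a tilt with matrix $\Pi/\tau$, and
$$\mathsf I(X;O)\le\frac12\sum_{i\le k}\log(1+\sigma_i^2/\tau)\le\Gamma(\tau)+k .$$
The vector $Y=X-O$ has covariance at most $\tau I$, and $(O,Y)$ is log-concave. Choose units so that $16C_0\tau=1$. By Lemma 1, the matrix $A_0=\mathrm{Cov}(X|O)$ satisfies $\mathbb E\,\mathrm{tr}\log_+A_0\le4k$.

*Second stage.* We run stochastic localization (Eldan, 2013) only in the directions that are currently wide. As in Guan (2024), we follow a spectral potential of the covariance.

Fix a smooth $\zeta:(0,\infty)\to[0,1]$ that vanishes on $(0,10\Psi]$ and equals 1 on $[20\Psi,\infty)$. Let $p_s$ be the current posterior, with mean $a_s$ and covariance $A_s$. Observe
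$$dO_s=R_sX\,ds+dB_s,\qquad R_s=\zeta(A_s).$$
The posterior remains a tilt, with $dc_s=R_s\,dO_s$ and $dQ_s=R_s^2\,ds$. By strong convexity, $R$ is a bounded, locally Lipschitz function of $(c,Q)$, so this system has a global solution. The filtering equations give
$$dA_s=\sum_lH_l\,d\tilde B_{s,l}-A_sR_s^2A_s\,ds,\qquad H_l=\mathbb E_{p_s}\big[(x-a_s)(x-a_s)^\top\langle R_se_l,x-a_s\rangle\big],$$
where $\tilde B$ is the innovation Brownian motion. Put $w_s=\mathrm{tr}(R_sA_sR_s)$.

We next bound the noise. Let $N_l=A_s^{-1/2}H_lA_s^{-1/2}$ and $\xi=A_s^{-1/2}(x-a_s)$. The vector $\xi$ is isotropic and log-concave, so $\mathrm{Var}(\xi^\top N_l\xi)\le4\Psi\|N_l\|_F^2$. Also
$$\|N_l\|_F^2=\mathrm{Cov}\big(\xi^\top N_l\xi,\ \langle R_se_l,x\rangle\big).$$
The Cauchy–Schwarz inequality therefore yields
$$\sum_l\|N_l\|_F^2\le4\Psi w_s. \tag{7}$$

Choose a smooth function $g$ on $(0,\infty)$ with the following properties:

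- $0\le g(v)\le v$ and $g'(v)\ge-1/(4\Psi)$ for all $v$;
- $g(v)=v$ for $v\le1/(10\Psi)$;
- $g(v)=0$ for $v\ge1$.

Set $\varphi(\lambda)=\int_0^\lambda g(1/z)\,dz$. Then $0\le\varphi\le\log_+$, and $\varphi'(\lambda)=1/\lambda$ wherever $\zeta(\lambda)\ne0$. The bound on $g'$ gives
$$\frac{\varphi'(\lambda)-\varphi'(\lambda')}{\lambda-\lambda'}\le\frac1{4\Psi\lambda\lambda'},$$
where the quotient means $\varphi''(\lambda)$ if $\lambda=\lambda'$. Apply Itô's formula in an eigenbasis of $A_s$ and use (7). The drift of $\mathrm{tr}\,\varphi(A_s)$ is
$$-w_s+\frac12\sum_{l,i,j}\frac{\varphi'(\lambda_i)-\varphi'(\lambda_j)}{\lambda_i-\lambda_j}(H_l)_{ij}^2\ \le\ -w_s+\frac1{8\Psi}\sum_l\|N_l\|_F^2\ \le\ -\frac{w_s}2 .$$

Let $s_*$ be the first time at which $A_s\preceq20\Psi I$. Since $\varphi\ge0$, localization and Fatou's lemma give
$$\mathbb E\int_0^{s_*}w_s\,ds\le2\,\mathbb E\,\mathrm{tr}\,\varphi(A_0)\le8k .$$
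Before $s_*$ we have $w_s\ge20\Psi$, so $s_*$ is finite almost surely.

Let $Z$ consist of all observations up to $s_*$. The covariance bound holds by construction. The second stage reveals information $\frac12\mathbb E\int_0^{s_*}w_s\,ds\le4k$ (Kadota et al., 1971). Since $\mathrm{tr}R_s^2\le w_s/(10\Psi)$, it adds at most $k\le k/\tau$ to $\mathbb E\,\mathrm{tr}\,Q$. Adding the contributions of the first stage finishes the proof. □

### A.2. Proofs for forgetting the starting point

Let $\Phi_t(x)$ be the Langevin solution started at $x$, with one Brownian motion shared by all $x$.

**Lemma 2.** *Suppose that $V$ is smooth and convex with bounded Hessian, and let $X\sim p$. Suppose that the law $p_Z$ of $X$ given $Z$ is a tilt with matrix $Q_Z$ and Poincaré constant at most $P$. Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let the Brownian motion be independent of $(X,X',Z)$. Then*
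$$\mathbb E|\Phi_t(X)-\Phi_t(X')|^2\le2P\big(d\,e^{-t/(2P)}+2P\,\mathbb E\,\mathrm{tr}\,Q_Z\big).$$

The proof uses a matrix version of the operator of Helffer & Sjöstrand (1994). Klartag & Lehec (2025b) use a related Jacobian estimate for a different flow.

**Proof of Lemma 2** Write $H=\nabla^2V$, and let $V_z$ be the potential of $p_z$. For a smooth, compactly supported vector field $v$, put $\nabla^*v=\langle\nabla V_z,v\rangle-\mathrm{div}\,v$. Integration by parts gives
$$\mathbb E_{p_z}(\nabla^*v)^2=\mathbb E_{p_z}\big[\mathrm{tr}((\nabla v)^2)+v^\top(H+Q_z)v\big]\le\mathcal E_z(v),$$
where $\mathcal E_z(v)=\mathbb E_{p_z}[\|\nabla v\|_F^2+v^\top(H+Q_z)v]$.

For a unit vector $e$ we have $\langle e,\mathbb E_{p_z}v\rangle=\mathrm{Cov}_{p_z}(\langle e,x\rangle,\nabla^*v)$. Hence $|\mathbb E_{p_z}v|^2\le P\mathcal E_z(v)$. Adding the Poincaré inequality gives $\mathbb E_{p_z}|v|^2\le2P\mathcal E_z(v)$, and this extends to Sobolev fields by density.

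Apply this to the columns of a matrix field $U$ with $\|U\|_{\rm op}\le1$, and average over $Z$:
$$\frac1{2P}\mathbb E_p\|U\|_F^2\le\mathbb E_p\big[\|\nabla U\|_F^2+\mathrm{tr}(U^\top HU)\big]+\mathbb E\,\mathrm{tr}\,Q_Z. \tag{8}$$

The Jacobian $M_t=\nabla\Phi_t(x)$ solves $\dot M_t=-H(\Phi_t(x))M_t$, so $\|M_t\|_{\rm op}\le1$. Put $U_t(x)=\mathbb E[M_t^\top M_t]$, so that $0\preceq U_t\preceq I$. By the Feynman–Kac formula,
$$U_t=e^{-t\mathcal A}I,\qquad \mathcal AU=-\mathcal LU+HU+UH,$$
where $\mathcal L$ is the Langevin generator. The operator $\mathcal A$ is self-adjoint on matrix-valued $L^2(p)$. Therefore
$$N(t):=\mathbb E\|\nabla\Phi_t(X)\|_F^2=\langle I,U_t\rangle=\|U_{t/2}\|^2 .$$
By (8) and $H\succeq0$,
$$N'(t)=-\langle U_{t/2},\mathcal AU_{t/2}\rangle\le-\frac{N(t)}{2P}+\mathbb E\,\mathrm{tr}\,Q_Z .$$
Since $N(0)=d$, we get $N(t)\le de^{-t/(2P)}+2P\,\mathbb E\,\mathrm{tr}\,Q_Z$. Finally, apply the Poincaré inequality of $p_Z$ to $\Phi_t$ with the noise fixed. This gives $\mathbb E|\Phi_t(X)-\Phi_t(X')|^2\le2PN(t)$. □

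**Proof of Theorem 1** (a) Let $q',p'$ be the marginals on the top $k=k(C_0t)$ eigenvectors of $\mathrm{Cov}(p)$. Data processing, the Gaussian entropy bound and slicing give
$$\mathrm{KL}(q\|p)\ge-h(q')-\log\sup p'\ge-\frac k2\log(2\pi et)-k\log L+\frac12\sum_{i\le k}\log\sigma_i^2=\Gamma(C_0t).$$
The claim for the flows follows because their covariances at time $t$ are at most $3tI$.

(b) First suppose that $V$ is strongly convex with bounded Hessian. Fix $\tau$ and take $Z$ from Proposition 1. Each $p_Z$ has Poincaré constant at most $P=C\Psi^2\tau$. Let $\nu_Z$ be the law of $\Phi_{t/2}(X')$ given $Z$. Then
$$\mathbb E\,\mathrm{KL}(\nu_Z\|p)\le\mathbb E\,\mathrm{KL}(p_Z\|p)=\mathsf I(X;Z).$$
Apply (5) on $[t/2,t]$ with comparator $\nu_Z$, and then Lemma 2:
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\rho_t^X\|p)&\le\mathsf I(X;Z)+\frac1t\,\mathbb E|\Phi_{t/2}(X)-\Phi_{t/2}(X')|^2\\&\le\Gamma(\tau)+5k(\tau)+\frac{2P}t\Big(de^{-t/(4P)}+\frac{4Pk(\tau)}\tau\Big).\end{aligned}$$
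Choose $\tau=t/(C\Psi^4\log(2d/\epsilon))$ with $C$ large. The right side is then at most $\Gamma(\tau)+6k(\tau)+\epsilon$. By (2), this is at most $\Gamma(e^{-12}\tau)+\epsilon$.

For general $V$, let $V_j$ be a mollified Moreau envelope of $V$ plus $|x|^2/(2j)$, with smoothing parameters tending to zero. Then $V_j\to V$ and $\nabla V_j\to\nabla V$ locally uniformly, and the functions $e^{-V_j}$ have a common exponentially decaying bound. So the covariances converge, and the stationary pairs $(\theta_0,\theta_t)$ converge in law. The left side of (b) equals $\mathsf I(\theta_0;\theta_t)$, which is weakly lower semicontinuous. The bound therefore passes to the limit.

Inequality (3) follows from (b) at time $3C_0\Lambda t$ and from (a). □

## B. Proofs for convergence from a fixed start

We show that two subgaussian laws with small KL error and nearby means are close in $W$. Cordero-Erausquin (2017) proved a related inequality for centered laws, with a cost that grows linearly at large distances. We need a quadratic cost, at a scale that may lie far below $\sigma_1^2$.

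Write $\bar W$ for the distance between two laws after centering, and $\|\cdot\|$ for the $L^2$ norm of a random vector. Thus $W^2$ equals $\bar W^2$ plus the squared distance between the means.

**Lemma 3.** *Let $\pi_0$ be log-concave on $\mathbb R^n$ with Poincaré constant at most $r$. Let $u\ge1$ and $S\ge ru$, and let $\nu$ be $S$-subgaussian. Then*
$$\bar W^2(\nu*\gamma_r,\pi_0*\gamma_r)\le Cu^2\sqrt{rS}\,\mathrm{KL}(\nu\|\pi_0)+CSne^{-u/4}.$$

**Proof of Lemma 3** Rescale so that $r=1$. Put $F=\mathrm{KL}(\nu\|\pi_0)$ and $\pi=\pi_0*\gamma_1$. The potential of $\pi$ has Hessian between $0$ and $I$, and $\pi$ has Poincaré constant at most 2. In this proof $\Phi$ denotes the Langevin flow for $\pi$.

Let $(Y,Y+D)$ be an optimal coupling of $\pi$ and $\nu*\gamma_1$. We must bound $w=\|D-\mathbb ED\|$. Let $Y'\sim\pi$ be independent of $(Y,D)$. Lemma 2 with constant $Z$ gives
$$\|\Phi_u(Y)-\Phi_u(Y')\|^2\le\eta^2:=4ne^{-u/4}. \tag{9}$$
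Set $K=(\sqrt{S+1}+\sqrt{2u})^2\le8S$ and $a=K^{-1/2}\le\frac12$. Let $\nu_b$ be the law of $Y+bD$. Geodesic convexity gives $\mathrm{KL}(\nu_b\|\pi)\le bF$ for $b\in[0,1]$.

*The displacement changes slowly.* Let $D_s=\Phi_s(Y+aD)-\Phi_s(Y)$, and let $\mu$ be the law of $\Phi_u(Y+aD)$. By (6),
$$W^2(\mu,\nu_a)\le2auF,\qquad W^2(\mu,\nu_{2a})\le\|D_0\|^2+4auF .$$
We also have
$$4\|D_0\|^2=W^2(\pi,\nu_{2a})\le2\|D_u\|^2+2W^2(\mu,\nu_{2a}).$$
Thus $\|D_0\|^2-\|D_u\|^2\le4auF$. Cocoercivity of the gradient gives $|\dot D_s|^2\le-\frac12\frac d{ds}|D_s|^2$, and so $\|D_u-D_0\|^2\le2au^2F$.

Now compare $\Phi_u(Y)+D_u$ with $\Phi_u(Y')+aD$, whose two summands are independent. Using (9),
$$W\big(\nu_a,\ \pi*\mathrm{law}(aD)\big)\le3u\sqrt{aF}+\eta. \tag{10}$$

*Noise hides an independent subgaussian displacement.* By (9), there is a point $y$ such that the law of $\Phi_u(y)$ is within distance $\eta$ of $\pi$. So we can couple $Y$ with a $2u$-subgaussian $\hat Y$ such that $\|Y-\hat Y\|\le\eta$. Let $\xi$ be the centered version of $(Y+D)-\hat Y$. It is $K$-subgaussian, and $\|\xi-(D-\mathbb ED)\|\le\eta$.

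Let $G\sim\gamma_1$ be independent of $\xi$. The Donsker–Varadhan inequality gives
$$\big\|\mathbb E[\xi\mid b\xi+G]\big\|^2\le2K\,\mathsf I(\xi;b\xi+G)\le Kb^2\|\xi\|^2 .$$
This conditional expectation is a velocity field for the curve $b\mapsto\mathrm{law}(b\xi+G)$. Integrate over $b\in[0,a]$ and convolve with $\pi_0$:
$$W\big(\pi*\mathrm{law}(a\xi),\pi\big)\le\tfrac12\sqrt K\,a^2\|\xi\|\le\tfrac a2(w+\eta). \tag{11}$$

By (10), (11) and the triangle inequality,
$$aw=\bar W(\nu_a,\pi)\le3u\sqrt{aF}+\eta+a\eta+\tfrac a2(w+\eta).$$
Rearranging gives $w^2\le72u^2\sqrt K\,F+32K\eta^2$. □

**Lemma 4.** *Let $r=\Psi\tau$, $u\ge1$ and $S\ge ru$. Let $\nu,q$ be $S$-subgaussian laws whose means are at distance $b$. Then*
$$W^2(\nu,q)\le C\Big[b^2+u^2\sqrt{rS}\,\big(\mathrm{KL}(\nu\|p)+\mathrm{KL}(q\|p)\big)+S\big(k(\tau)+de^{-u/4}\big)\Big].$$

**Proof of Lemma 4** Define the kernel $\mathcal K_z(x)\propto p(x)e^{-|x-z|^2/(2r)}$. Each $\mathcal K_z$ is $1/r$-strongly log-concave. The Talagrand and log-Sobolev inequalities give
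$$W^2(\cdot,\mathcal K_z)\le2r\,\mathrm{KL}(\cdot\|\mathcal K_z),\qquad W(\mathcal K_z,\mathcal K_{z'})\le|z-z'| .$$
Apply the first bound to the law of $X\sim\nu$ given $X+\sqrt r\,G=z$. The chain rule for KL then gives $W^2(\nu,(\nu*\gamma_r)\mathcal K)\le2r\,\mathrm{KL}(\nu\|p)$. The same holds for $q$, so
$$W(\nu,q)\le\sqrt{2r\,\mathrm{KL}(\nu\|p)}+\sqrt{2r\,\mathrm{KL}(q\|p)}+W(\nu*\gamma_r,q*\gamma_r).$$

Let $\perp$ denote the marginal on the eigenvectors with $\sigma_i^2\le\tau$. Couple these marginals optimally and extend the coupling to the remaining $k(\tau)$ coordinates. This gives
$$W^2(\nu*\gamma_r,q*\gamma_r)\le b^2+\bar W^2(\nu^\perp*\gamma_r,q^\perp*\gamma_r)+4k(\tau)(S+r).$$
The marginal $p^\perp$ is log-concave with Poincaré constant at most $r$. Bound the middle term by passing through $p^\perp*\gamma_r$, applying Lemma 3 twice, and using data processing. □

**Lemma 5.** *Let $T_1\ge C\Psi\tau\log^6(2d/\epsilon)$. Let $\nu_s$ be either flow, started from a Gaussian with covariance at most $T_1I$. Let $q$ be $T_1$-subgaussian, and in the variational family if the flow is BBVI. Put $B=\mathrm{KL}(q\|p)$. Suppose that the means of $\nu_s$ and $q$ are within distance $b$ for $s\in[T_1/2,T_1]$. Then for $T\ge2T_1$,*
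$$\mathrm{KL}(\nu_T\|p)\le B+\frac CT\Big[b^2+T_1\big(B+k(\tau)+\epsilon\big)\Big].$$

**Proof of Lemma 5** Take $S=3T_1$ and $u=4\log(2d/\epsilon)$ in Lemma 4. Write $F(s)=\mathrm{KL}(\nu_s\|p)$ and $D(s)=W^2(\nu_s,q)$. On $[T_1/2,T_1]$ we obtain
$$D\le A+\kappa\,(F-B),\qquad \kappa=Cu^2\sqrt{\Psi\tau T_1},\qquad A=C\big[b^2+T_1(B+k(\tau)+\epsilon)\big].$$
Here the hypothesis on $T_1$ ensures $\kappa\le T_1/u$. By (EVI),
$$D'\le-2(F-B)\le-2(D-A)/\kappa .$$
The independent coupling gives $D(T_1/2)\le b^2+4dT_1$. Hence $D(T_1)\le A+4dT_1e^{-u}\le A+4T_1\epsilon$. Now apply (5) on $[T_1,T]$. □

**Proof of Theorem 2** The lower bounds follow from Theorem 1(a) and the definition of $\Delta$. For the upper bounds, put the center at the origin. Both flows then have mean zero.

Set $T_1=c\delta t$ and $\tau=cT_1/(\Psi^4\log^6(2d/\epsilon))$ with $c$ small. For any centered comparator allowed in Lemma 5,
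$$\mathrm{KL}(\nu_t\|p)\le B+\tfrac\delta2\big(B+k(\tau)+\epsilon\big).$$
By (2), the term $k(\tau)$ is absorbed by replacing $\Gamma(\tau)$ with $\Gamma(\tau/e^2)$. It remains to find comparators.

*LD.* Theorem 1(b) provides a point $\theta$ with $\mathrm{KL}(\rho^\theta_{T_1/2}\|p)\le\Gamma(\tau)+\epsilon/4$. Let $q$ be the Wasserstein midpoint of this law and its reflection. Then $q$ is centered and $T_1$-subgaussian. Symmetry and geodesic convexity give $B\le\Gamma(\tau)+\epsilon/4$.

*BBVI.* By symmetry and convexity of $V$, centering a Gaussian does not increase its KL error. So let $q^*=\mathcal N(0,\Omega)$ be any centered member of the family. Obtain $q$ by capping the eigenvalues of $\Omega$ at $16\tau$. This stays in the family, and by Jensen's inequality it does not increase $\mathbb EV$. Thus
$$B\le\mathrm{KL}(q^*\|p)+\Gamma_\Omega(16\tau).$$

Let $q'$ and $f$ be the marginals of $q^*$ and $p$ on the $m$ capped directions. The midpoint inequality used in Lemma 1 gives $\int\sqrt f\le2^m(\sup f)^{-1/2}\le2^me^{h(f)/2}$. The Gibbs inequality gives $h(q')+\frac12\mathbb E_{q'}\log f\le\log\int\sqrt f$. Together they imply
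$$\mathrm{KL}(q^*\|p)\ge\mathrm{KL}(q'\|f)\ge h(q')-h(f)-m\log4 .$$
By eigenvalue interlacing, $h(f)\le\frac m2\log(2\pi e\tau)+\Gamma(\tau)$. So the right side is at least $\Gamma_\Omega(16\tau)-\Gamma(\tau)$. Hence $B\le\Gamma(\tau)+2\,\mathrm{KL}(q^*\|p)$. Take the infimum over $q^*$. □

**Proof of Theorem 3** Apply Lemma 5 to LD with $q=q_t$, $\tau=3e^2C_0t$ and $T_1=c\delta T$. Its hypotheses hold because $q_t$ is $3t$-subgaussian and $T\ge\Lambda't$. By (2) and Theorem 1(a), $k(\tau)\le\Gamma(3C_0t)\le B$. By (6), $W^2(q_s,q_t)\le2T_1B$ for $s\in[t,T_1]$. We may therefore take $b^2=2\beta^2+4T_1B$. Choosing $c$ small gives the claim. □

## C. Proof for the example

**Proof of Proposition 2** Start at $\theta_0=(\frac34\lambda\mathbf 1,y_0)$, where $y_0\in[0,12\sqrt n/\lambda]$ is chosen below. Put $a_i=(e_i,n^{-1/2})$ and $t_1=\log n$. Let $p_0$ be the Gaussian defined by the first two terms of (4).

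*Reduction of BBVI.* By exchangeability, the mean of $q_t$ has the form $(m\mathbf 1,\mu)$. Its covariance acts as a scalar $\omega$ on the subspace $\{y=0,\ \sum_ix_i=0\}$. Let
$$v=a_i^\top\Omega_ta_i,\qquad f=\lambda\exp\big(\lambda(m+\mu/\sqrt n-\lambda)+\lambda^2v/2\big).$$
Then $\mathbb E_{q_t}\nabla^2V=\mathrm{diag}(I,1/T)+\lambda f\sum_ia_ia_i^\top$. For both families, (1) gives
$$\dot m=-m-f,\qquad\dot\mu=-\mu/T-\sqrt n\,f,\qquad\dot\omega=2-2(1+\lambda f)\omega .$$
In particular $\omega\le1$, $m\le\frac34\lambda e^{-t}$ and $\mu\le y_0$. The component of $a_i$ outside the subspace has squared norm $2/n$, and $\Omega_t\preceq(1+2t)I$. So $|v-\omega|\le0.01$ for $t\le t_1$ and large $n$. On this interval,
$$\log(f/\lambda)\le\lambda^2\big(\tfrac34e^{-t}-1+\tfrac\omega2+0.005\big)+12 .$$
Hence $f\le\lambda e^{-\lambda^2/10}\le n^{-3}$ whenever $\omega\le\frac14$ or $t\ge1$. It follows that $\omega$ never falls below $\frac14$.

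*The push.* Let $J=\int_0^1f\,dt$. Integrating $(\log\omega)'=2/\omega-2-2\lambda f$ gives $\lambda J\le4$.

Suppose that $\lambda J\le\frac1{20}$. On $[0,0.1]$ we then have $\omega\ge0.9$, $m\ge\frac34\lambda e^{-0.1}-J$ and $\mu/\sqrt n\ge-J$. These bounds imply $f\ge\lambda$ there, so $J\ge\lambda/10$, a contradiction. Thus $\frac1{20}\le\lambda J\le4$.

Now
$$\mu(1)=e^{-1/T}\Big(y_0-\sqrt n\int_0^1e^{t/T}f\,dt\Big).$$
This is continuous in $y_0$, negative at $y_0=0$, and positive at $y_0=12\sqrt n/\lambda$. Choose $y_0$ so that $\mu(1)=0$. Then $y_0\ge\sqrt n/(20\lambda)$.

*Error of BBVI.* On $[1,t_1]$ we have $f\le n^{-3}$ and $\bar H_t\preceq2I$. At time $t_1$, the quantities $nm^2$, $\mu^2$ and $n(1-\omega)^2$ are therefore $O(1)$. The two remaining eigenvalues of $\Omega_{t_1}$ lie in $[\frac14,1+2t_1]$. So $\mathrm{KL}(q_{t_1}\|p_0)\le C\log n$. The sum in (4) is nonnegative and has mean $nf/\lambda$ under $q_{t_1}$. Hence
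$$\mathrm{KL}(q_{t_1}\|p)\le\mathrm{KL}(q_{t_1}\|p_0)+nf/\lambda\le C\log n .$$
The error does not increase afterwards.

*Error of LD.* Let $\theta_s^0$ be the Ornstein–Uhlenbeck process for $p_0$, with the same start and noise as $\theta_s$. Each centered $x$-coordinate of $\theta_s^0$ is a stationary Ornstein–Uhlenbeck process with unit variance. Its $y$-coordinate is $O(\sqrt n)$ in probability, uniformly over $s\le T\le n$.

Take a union bound over coordinates and unit time intervals. With probability at least $0.9$, we have $\langle a_i,\theta_s^0\rangle\le\frac78\lambda$ for all $i$ and all $s\le T$. On this event, monotonicity of $\nabla V$ gives
$$|\theta_T-\theta_T^0|\le\int_0^T\sum_i\lambda|a_i|\,e^{\lambda(\langle a_i,\theta_s^0\rangle-\lambda)}\,ds\le2n^2\lambda e^{-\lambda^2/8}\le1 .$$
The $y$-coordinate of $\theta_T^0$ has median $y_0/e$. So $\rho_T(y\ge z)\ge0.4$, where $z=y_0/e-1\ge c\sqrt{n/\log n}$.

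Under $p$, the marginal of $y$ is $1/T$-strongly log-concave. Its mean is nonpositive, because $0=\mathbb E_p\partial_yV\ge\mathbb E_p\,y/T$. Hence $p(y\ge z)\le e^{-z^2/(2T)}$. Data processing gives
$$\mathrm{KL}(\rho_T\|p)\ge0.4\,\frac{z^2}{2T}-\log2\ge\frac{c\,n}{T\log n}-1. \qquad\square$$
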